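# The Price of Selecting a Causal Dose–Response Estimator: Minimax Rates over a Range of Hölder Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation can choose among estimators of a causal dose–response curve, but its oracle inequalities contain a product of nuisance errors that may exceed the error of the best candidate. We study the smallest remainder that any selector can achieve. The outcome is bounded, there are $d$ covariates, and the outcome regression is $\beta$-Hölder. The joint density of dose and covariates is $\alpha$-Hölder and bounded away from zero. For $\beta\le4\alpha$ we determine, up to logarithmic factors, the minimax remainder in the $L_2$ oracle inequality for $K$ arbitrary candidates. The result covers every $K$ if $\alpha+\beta\ge d/2$ or if $\alpha$ and $\beta$ are within a factor $d+1$ of each other. Otherwise it covers $\log K$ up to a power of $n$. The rate is the largest of three terms: that of a randomized trial, a second-order term, and a third-order term that appears when the treatment mechanism is much rougher than the regression. For $\beta\le2\alpha$ and $\alpha+\beta\ne(d+1)/2$, a selector that does not know $\alpha$ or $\beta$ is optimal up to a constant for libraries of size between $\log n$ and any power of $n$.

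**Keywords:** causal inference, dose–response curve, oracle inequality, minimax rate, higher-order influence functions

## 1 Introduction

An analyst who has fitted several estimators of a dose–response curve must decide which to report. Prediction error cannot decide this, because the relation between dose and outcome is confounded. Díaz and van der Laan [1], building on van der Laan and Dudoit [2], use the fact that the risk of a candidate is pathwise differentiable although the curve is not. They estimate that risk by cross-validated targeted minimum loss–based estimation and compare the resulting selector with the oracle. Guarantees of this kind have, up to constants, the form

$$\|\psi_{\hat k}-\psi_0\|\le\min_{k\le K}\|\psi_k-\psi_0\|+\varepsilon, \tag{1}$$

where $\psi_0$ is the true curve and $\psi_1,\dots,\psi_K$ are the candidates. We call $\varepsilon$ the price of selection. A selector is equivalent to the oracle when its price is negligible next to the oracle's error.

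Without confounding, the optimal price is $\sqrt{\log K/n}$ [3, 4]. With confounding, the bound in [1] also contains the product of the errors in the estimated treatment mechanism and outcome regression. Later oracle inequalities for orthogonal losses also contain nuisance remainders of this kind [5, 6]. In the Hölder model studied here, with $D=d+1$, rate-optimal nuisance estimators make the product of order

$$n^{-\alpha/(2\alpha+D)-\beta/(2\beta+D)}. \tag{2}$$

Good candidates can be more accurate than (2). Bonvini and Kennedy [7] construct higher-order estimators of the curve and identify their tuning as a pressing problem. They point out that the risk estimate of [1] cannot be used directly for this purpose, since its error is comparable to that of a first-order estimator. This raises the question of how much of (2) is unavoidable.

The closest results concern a single functional or a fixed smoothness class for the target. Robins and coauthors developed higher-order influence functions and minimax lower bounds for doubly robust functionals [8–10]. In dimension $D$, their rate below the root-$n$ threshold is $n^{-2(\alpha+\beta)/(2\alpha+2\beta+D)}$, attained under a further smoothness condition on the design. Minimax rates for conditional treatment effects appear in [11–13], and for dose–response curves in Sobolev models in [14]. These works do not determine the price of selecting from an arbitrary library.

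We determine that price, up to logarithmic factors, when $\beta\le4\alpha$. Put $\sigma=\alpha+\beta$ and $\gamma=(1-\alpha/\beta)_+$. As long as $\log K$ is below a small power of $n$, the price is

$$\Big(\frac{\log K}{n}\Big)^{1/2}+\Big(\frac{\log K}{n^2}\Big)^{\sigma/(2\sigma+D)}+\Big(\frac{\log K}{n^3}\Big)^{\sigma/(2\sigma+(1+\gamma)D)}. \tag{3}$$

For larger libraries each term stops growing at its own level. Our bounds match for every $K$ if, in addition, $\sigma\ge d/2$ or $\alpha$ and $\beta$ are within a factor $D$ of each other. Three consequences stand out.

1. For libraries of polynomial size, (3) is smaller than (2) by a power of $n$ whenever (2) is slower than $n^{-1/2}$.
2. The third term can dominate even with two candidates and known uniform covariates. The second-order rate of [9, 10] is then unattainable.
3. If $\beta\le2\alpha$ and $\sigma\ne D/2$, selection from a library of polynomial size needs only bounds on $\alpha$ and $\beta$. Its price is of smaller order than the worst-case error of every estimator of the curve, so it can be used to tune higher-order estimators.

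The construction borrows several ideas. Selection through linear functionals of differences of candidates is from Goldenshluger [4]. Higher-order bias correction, with the resolutions of different factors traded against each other, is from [8, 10, 15]. Adaptation uses Lepski's method [16], and the lower bound uses mixtures over small cells as in [9, 11]. We add a recursive correction that has exponential tails for arbitrary square-integrable candidates, and a two-scale least favorable prior that produces the third term.

Section 2 defines the model and the estimator, and Section 3 bounds its deviations. Section 4 gives the oracle inequalities and the lower bound. Section 5 evaluates the rates in examples, and Section 6 discusses what remains open. The main proofs are in the appendices.

## 2 Definition and estimation of risk differences

We observe $n$ independent copies of $(W,A,Y)$, with $W\in[0,1]^d$, $d\ge1$, $A\in[0,1]$ and $Y\in[0,1]$. Write $X=(A,W)$, let $f$ be its density, and let $Q(x)=E(Y\mid X=x)$. Under consistency and no unmeasured confounding, the causal dose–response curve is

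$$\psi_0(a)=E\{Q(a,W)\}.$$

For $\alpha,\beta>0$ and $M\ge2$, the model $\mathcal M$ consists of the distributions with

$$f\ge1/M,\qquad \|f\|_{C^\alpha}\le M,\qquad \|Q\|_{C^\beta}\le M .$$

Here $\|G\|_{C^\eta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\eta\rceil-1$ and of the $(\eta-\lceil\eta\rceil+1)$-Hölder constants of the highest ones. The condition on $f$ makes both the treatment mechanism and the covariate density $\alpha$-Hölder.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Functions of $a$ are also viewed as functions of $x$. We write

$$D=d+1,\quad \sigma=\alpha+\beta,\quad \gamma=(1-\alpha/\beta)_+,\quad \underline s=\alpha\wedge\beta,\quad \bar s=\alpha\vee\beta .$$

Fix $s_0\in(0,\alpha]$ and an integer $s>\bar s$. Unless stated otherwise, constants $c,C$, the signs $\lesssim,\asymp$ and the phrase "for large $n$" depend only on $(d,M,s_0,s,\alpha,\beta)$. They never depend on $K$ or on the library.

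### 2.1 From linear functionals to a selector

A library is any list $\psi_1,\dots,\psi_K\in L_2[0,1]$ with $K\ge2$. With uniform weight on the doses, the risk in [1] equals $\|\psi_k-\psi_0\|^2$ plus a term free of $k$. Risk differences therefore depend on the distribution only through the functionals

$$\theta(\phi)=\langle\phi,\psi_0\rangle .$$

We will estimate these, fit one curve $\tilde\psi$ to the estimates, and substitute it for $\psi_0$ in the risk.

**Lemma 1.** *Suppose $|\langle\psi_k-\psi_{k'},\tilde\psi-\psi_0\rangle|\le(\varepsilon/2)\|\psi_k-\psi_{k'}\|$ for all $k,k'$. Then $\hat k=\arg\min_k\|\psi_k-\tilde\psi\|$ satisfies (1).*

*Proof.* For each $k$,

$$\|\psi_{\hat k}-\psi_0\|^2-\|\psi_k-\psi_0\|^2\le2\langle\psi_{\hat k}-\psi_k,\tilde\psi-\psi_0\rangle\le\varepsilon(\|\psi_{\hat k}-\psi_0\|+\|\psi_k-\psi_0\|).\qquad\square$$

For candidates fitted on a training sample, our upper bounds apply conditionally on that sample, with $n$ the validation size. For cross-validation with a fixed number of folds, compute $\tilde\psi$ in each fold and minimize the average of $\|\psi_k-\tilde\psi\|^2$ over folds. The Cauchy–Schwarz inequality and the same proof give (1) for the root mean square error over folds. The failure probabilities of the folds add.

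### 2.2 A recursive estimator of $\theta(\phi)$

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Its kernel $\Pi_j(x,x')$ vanishes unless $x$ and $x'$ share a cube, and is bounded by $C2^{jD}$. In particular, the $\Pi_j$ are uniformly bounded in sup norm.

Let $p=\lceil(8s+4D)/s_0\rceil$. Split the sample into $p+2$ parts of size $\lfloor n/(p+2)\rfloor$, with empirical means $\mathbb P_0,\dots,\mathbb P_{p+1}$. Let $j_*$ be the largest integer with $2^{j_*(4s+2D)}\le n$. Set $\hat f=\mathbb P_0\Pi_{j_*}(X,\cdot)$, replaced by the constant 1 if it is anywhere below $1/(2M)$.

Put $u=1-f/\hat f$. Let $q$ be the density of $X'=(U,W)$, where $U$ is an independently generated uniform dose. For every $v\in L_2$,

$$\theta(\phi)=\langle Q,q\phi\rangle,\qquad \langle Q,v\rangle=E\{Yv(X)/\hat f(X)\}+\langle Q,uv\rangle. \tag{4}$$

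Iterating (4) expresses $\theta(\phi)$ through weighted means of $Y$. The weights involve multiplication by the unknown functions $q$ and $u$, so we estimate those multiplications.

**One multiplication.** For a bounded function $b$ define

$$S_j^bv=bv-(I-\Pi_j)\{v\,(I-\Pi_j)b\}=\int\xi_{j,v}(x)\,b(x)\,dx,$$

where $\xi_{j,v}(x)$ is the element of $L_2$ given by

$$\xi_{j,v}(x)=(I-\Pi_j)\{v\,\Pi_j(x,\cdot)\}+v(x)\,\Pi_j(x,\cdot).$$

Let $\bar v(x)$ be $|v(x)|$ plus the root mean square of $v$ on the level-$j$ cube containing $x$. For a confidence parameter $t\ge1$, put

$$\xi^\dagger_{j,v}(x)=\xi_{j,v}(x)\,1\{\bar v(x)\le\|v\|\sqrt{n/t}\}.$$

Since $S_j^1v=v$, we estimate $S_j^qv$ and $S_j^uv$ by

$$\hat S_j^qv=\mathbb P_1\xi^\dagger_{j,v}(X'),\qquad \hat S_j^uv=v-\mathbb P_i\{\xi^\dagger_{j,v}(X)/\hat f(X)\}.$$

**The recursion.** Let $\lambda=(\log_2n)/D$, and let $j_0$ be the largest integer with $2^{j_0D}\le n/\log n$. Levels above $j_0$ are called *fine*. Put $T_{j_0}=S_{j_0}$ and $T_j=S_j-S_{j-1}$ for fine $j$, and define $\hat T_j$ in the same way.

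A *word* $\nu$ is a sequence of at most $p$ levels, its letters. A *cut rule* assigns a nonrandom integer $j(\nu)\in[j_0,3\lambda]$ to every word of length $|\nu|<p$. The rule generates a tree $\mathcal T$. Its root is the empty word, and the children of $\nu$ are the words $\nu j$ with $j_0\le j\le j(\nu)$. For large $n$, $|\mathcal T|\le\bar T:=(2\log_2n)^{p+1}$.

Set $\hat v_\emptyset=\phi$ and $\hat v_{\nu j}=\hat T_j\hat v_\nu$. This step uses part $|\nu|+1$ of the sample. Its multiplier is $q$ if $\nu=\emptyset$ and $u$ otherwise. The estimator is

$$\hat\theta(\phi)=\sum_{\nu\in\mathcal T,\ \nu\ne\emptyset}\mathbb P_{p+1}\Big[\frac{Y\hat v_\nu(X)}{\hat f(X)}\,1\big\{|\hat v_\nu(X)|\le\|\hat v_\nu\|\sqrt{n/t}\big\}\Big]. \tag{5}$$

## 3 A deviation bound for the estimator

Say that $\phi$ *has level* $z\ge1$ if $\Pi_{z-1}\phi=0$. Every $\phi$ has level 0. Let $\nu^+$ be the subsequence of fine letters of $\nu$, and define

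$$\tau_j=\frac{2^{D(j-j_0)}}{\log(2+2^{jD}/n)},\qquad E_z(e_1,\dots,e_i)=\underline s\max(z,e_1,\dots,e_i)+\alpha\sum_{i'<i}e_{i'}+\bar s\,e_i .$$

Note that $\tau_{j_0}\asymp1$ and $\tau_{j+1}/\tau_j\ge2^D/(D+1)\ge4/3$.

**Theorem 1** (Deviation bound). *For large $n$ and every distribution in $\mathcal M$, there is an event $\mathcal E$ of probability at least $1-2/n$ with the following property. Fix a cut rule, $t\ge1$, and $\phi$ of level $z$ with $\|\phi\|\le1$. On $\mathcal E$, except on a set of probability at most $8\bar Te^{-t}$,*

$$|\hat\theta(\phi)-\theta(\phi)|\le C_1\sqrt{\frac tn}\sum_{\nu\in\mathcal T}\prod_{j\in\nu^+}\tau_j^{1/2}+C\sum_{\nu\in\mathcal T,\ |\nu|<p}2^{-E_z(\nu^+,\,j(\nu))}+\frac1n. \tag{6}$$

*The constant $C_1$ depends only on $(d,M,s_0,s)$.*

The proof is in Appendix A.

### 3.1 Discussion of the bound

The first term of (6) is stochastic error and the second is bias. A fine letter inflates the variance, because cubes at that level contain few observations.

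Two features matter for selection. First, $\phi$ need not be bounded or smooth, so the candidates are unrestricted. Second, $\mathcal E$ does not depend on $\phi$, and $t$ enters only through $\sqrt t$, whatever the order of the correction. A union bound over a library therefore costs a single factor of order $\sqrt{\log(K\log n)}$.

## 4 Optimality of the selector

Let $L=\log_2K$ and define

$$\begin{aligned}
r_0&=\min\big\{(L/n)^{1/2},\ n^{-\beta/(2\beta+1)}\big\},\\
r_1&=\min\big\{(L/n^2)^{\sigma/(2\sigma+D)},\ n^{-2\sigma/(2\sigma+D+1)}\big\},\\
r_2&=\min\big\{(L/n^3)^{\sigma/(2\sigma+(1+\gamma)D)},\ n^{-3\sigma/(2\sigma+(1+\gamma)D+1)}\big\},
\end{aligned}$$

and $r_n(K)=\max(r_0,r_1,r_2)$. For $0<r\le1$ and $N=r^{-1/\sigma}$,

$$\begin{aligned}
r\ge r_0&\iff nr^2\ge L\wedge r^{-1/\beta},\\
r\ge r_1&\iff nr^2\ge(L\wedge N)\,(N^D/n),\\
r\ge r_2&\iff nr^2\ge(L\wedge N)\,(N^D/n)\,(N^{\gamma D}/n).
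\end{aligned} \tag{7}$$

Equality on the left corresponds to equality on the right.

**Theorem 2** (Oracle inequality). *Assume $\beta\le4\alpha$ and at least one of the following:*

1. *$\bar s\le D\underline s$;*
2. *$\sigma\ge d/2$;*
3. *$L\le r_n(K)^{-1/\sigma}$.*

*For large $n$ and every library of size $K$, there is a selector that satisfies (1) with*

$$\varepsilon=r_n(K)(\log n)^C$$

*with probability at least $1-3/n$, under every distribution in $\mathcal M$.*

This selector uses $\alpha$ and $\beta$. The next one does not, and it avoids the power of $\log n$.

**Theorem 3** (Adaptive oracle inequality). *Let $0<\delta<1$ and $L_\delta=\log(K\log n/\delta)$. For every library of size $K$ there is a selector, depending on the model only through $(d,M,s_0,s)$, with the following property. For large $n$ and under every distribution in $\mathcal M$, it satisfies (1) with probability at least $1-\delta-2/n$, where*

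*(a) $\varepsilon=C(L_\delta/n)^{1/2}$ if $\sigma>D/2$;*

*(b) $\varepsilon=C(L_\delta/n^2)^{\sigma/(2\sigma+D)}$ if $\sigma<D/2$, $\beta\le2\alpha$, and $L_\delta\le n^\kappa$ for a fixed $\kappa<1-2\sigma/D$.*

*In (b), the constant and the threshold for $n$ may also depend on $\kappa$.*

**Theorem 4** (Lower bound). *Let $r=r_n(K)$ if $\beta\le4\alpha$, and $r=\max(r_0,r_1)$ otherwise. For large $n$ and every $K\ge2$, there is a library of size $K$ with the following property. For every estimator $\hat\psi$, there is a distribution in $\mathcal M$ under which $W$ is uniform, $\psi_0$ belongs to the library, and*

$$P(\|\hat\psi-\psi_0\|\ge cr)\ge1/3 .$$

Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendix C. In Theorem 4 the oracle has error zero and $\hat\psi$ is unrestricted. The price therefore cannot be lowered by combining candidates, by allowing a larger leading constant in (1), or by knowing the covariate distribution.

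Define the *minimax price* $\mathcal R_n(K)$ as the infimum of the $\varepsilon$ for which every library of size $K$ has a selector satisfying (1) with probability at least $3/4$ throughout $\mathcal M$.

**Corollary 1** (Minimax price and oracle equivalence).

*(i) Under the conditions of Theorem 2, $c\,r_n(K)\le\mathcal R_n(K)\le r_n(K)(\log n)^C$.*

*(ii) Let $K\ge\log n$ and $\delta=1/8$. In case (a) of Theorem 3, $\mathcal R_n(K)\asymp(L/n)^{1/2}$ if $L\le n^{1/(2\beta+1)}$. In case (b), $\mathcal R_n(K)\asymp(L/n^2)^{\sigma/(2\sigma+D)}$ if $L\le n^{2/(2\sigma+D+1)}$.*

*(iii) Assume the conditions of Theorem 2 and let $e_n>0$. If $r_n(K)(\log n)^C=o(e_n)$, then the ratio of the selected error to the oracle error tends to one in probability, uniformly over libraries and distributions with oracle error at least $e_n$. If $e_n=o(r_n(K))$, no selector has this property.*

*Proof.* Only the last assertion needs an argument. Take the library of Theorem 4 and add $e_n\phi$ to every member, where $\phi$ is a unit vector orthogonal to all differences of members. The oracle error becomes $e_n$. Every selector still has error at least $c\,r_n(K)$, with probability at least $1/3$, under one of the distributions in that theorem. $\square$

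Letting $K$ grow in Theorem 4 shows that every estimator of the curve has worst-case error at least of order

$$n^{-\beta/(2\beta+1)}+n^{-2\sigma/(2\sigma+D+1)}.$$

For libraries of polynomial size and fixed $\delta$, both prices in Theorem 3 are smaller than this by a power of $n$. In those cases, selection preserves the worst-case rate of every estimator in the library, including higher-order estimators.

## 5 Examples

Table 1 lists exponents $e$ in rates $n^{-e}$, ignoring logarithms. The entries are computed from the formulas, and Theorem 2 applies to every row for all $K$. The column for (2) describes the existing guarantee. It is not a lower bound for every implementation of a first-order selector.

**Table 1.** Exponents of the price of selection

| $d$ | $\alpha$ | $\beta$ | Remainder (2) | Minimax price, $K\le n$ | Minimax price, $K\to\infty$ |
|---|---|---|---|---|---|
| 4 | 2 | 2 | 0.444 | 0.500 ($r_0$) | 0.400 ($r_0$) |
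| 4 | 1 | 1 | 0.286 | 0.444 ($r_1$) | 0.333 ($r_0$) |
| 9 | 1 | 1 | 0.167 | 0.286 ($r_1$) | 0.267 ($r_1$) |
| 19 | 0.5 | 2 | 0.107 | 0.188 ($r_2$) | 0.183 ($r_2$) |

In the second row, suppose $K\le n$ and the best candidate has error of order $n^{-1/3}$. The remainder (2) is larger than that error, so it gives no oracle equivalence. Theorem 3 does.

The last row shows the third-order regime. For fixed $K$, $r_2$ exceeds $r_1$ by a power of $n$ exactly when

$$\beta(D-2\sigma)>2\alpha D.$$

In the least favorable distributions, the treatment mechanism oscillates on a fine scale, and the amplitude of the oscillation is correlated with a coarser oscillation of the regression. Detecting this requires three observations: two in the same fine cell and a third nearby.

## 6 Discussion

The selectors of [1, 2] are known to match the oracle when the nuisance estimators are accurate enough relative to the best candidate. Under the conditions of Theorem 2, we replace that sufficient condition by one that is also necessary up to logarithmic factors: the oracle's error must exceed $r_n(K)$.

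Several cases remain open. For $\beta>4\alpha$, our bounds match in the range of Theorem 3(a), and we do not claim the rate elsewhere. We also do not claim it when all three conditions of Theorem 2 fail. Adaptation to $\alpha$ and $\beta$ is proved only in the two cases of Theorem 3. The model requires positivity and a covariate density as smooth as the treatment mechanism, and we treat the marginal curve rather than curves within covariate strata.

The estimator was designed to establish rates. It splits the sample many times, and we have not studied its behavior in small samples.

## Appendix A: Proof of Theorem 1

**Step 1: approximation norms.** For $0<\eta<s$ let

$$\|G\|_{(\eta)}=\|G\|_\infty+\sup_{j\ge0}2^{j\eta}\|(I-\Pi_j)G\|_\infty .$$

Taylor's theorem gives $\|G\|_{(\eta)}\lesssim\|G\|_{C^\eta}$. We also have, for $\eta'\le\eta$,

$$\|(I-\Pi_j)G\|_{(\eta')}\lesssim2^{-j(\eta-\eta')}\|G\|_{(\eta)},\qquad \|FG\|_{(\eta)}\lesssim\|F\|_\infty\|G\|_{(\eta)}+\|F\|_{(\eta)}\|G\|_\infty. \tag{8}$$

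The first inequality follows from $(I-\Pi_{j'})(I-\Pi_j)=I-\Pi_{j\vee j'}$.

For the second, call its right side $Z$. Put $P_i=(\Pi_iF)(\Pi_iG)$ and $P_{-1}=0$. Then $\|FG-P_j\|_\infty\lesssim Z2^{-j\eta}$. The difference $P_i-P_{i-1}$ has sup norm $\lesssim Z2^{-i\eta}$ and is a polynomial of degree less than $2s$ on each level-$i$ cube. Markov's inequality for polynomials and Taylor's theorem give, for $i\le j$,

$$\|(I-\Pi_j)(P_i-P_{i-1})\|_\infty\lesssim Z2^{-i\eta}2^{-(j-i)s}.$$

Summing over $i\le j$ and using $\eta<s$ proves the claim.

**Step 2: the event $\mathcal E$.** Bernstein's inequality for the coefficients of $\hat f$ shows that, with probability at least $1-1/n$,

$$\|\hat f-\Pi_{j_*}f\|_\infty\lesssim(2^{j_*D}\log n/n)^{1/2}\lesssim2^{-j_*s}.$$

Hence $\|\hat f-f\|_\infty\lesssim2^{-j_*\alpha}$. On each level-$j_*$ cube, $\hat f$ is then a polynomial within $C2^{-j_*\alpha}$ of a Taylor polynomial of $f$. By Markov's inequality its $C^\alpha$ norm on that cube is bounded, and so is that of $u$. Use this for levels $j\ge j_*$, and the sup norm bound for $j<j_*$, to obtain

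$$\|u\|_{(\alpha)}\lesssim1,\qquad\|u\|_\infty\lesssim2^{-j_*\alpha}\lesssim n^{-2/p}. \tag{9}$$

Also $\|q\|_{(\alpha)}\lesssim1$, because $q(a,w)=\int f(a',w)\,da'$.

Let $n_j$ be the largest number of points in a level-$j$ cube in any of parts $1,\dots,p$, using $X'$ in part 1. Write $x=2^{jD}/n$. For $j_0\le j\le3\lambda$ we have $2^{-D}/\log n\le x\le n^2$. A given count exceeds $k$ with probability at most $\{eM/(kx)\}^k$.

Take $k=C\log n/\log(2+x)$ with $C$ large. Then $kx/(eM)\ge2+x$, so this probability is at most $n^{-5}$. By a union bound, with probability at least $1-1/n$,

$$2^{jD}n_j/n\lesssim\tau_j\quad\text{for all }j_0\le j\le3\lambda. \tag{10}$$

Let $\mathcal E$ be the intersection of the two events. From now on we condition on part 0 and assume (9).

**Step 3: bias.** Define $v_\emptyset=\phi$ and $v_{\nu j}=T_jv_\nu$, with the same multipliers $b\in\{q,u\}$ as in the estimator. Put

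$$R_jG=\{(I-\Pi_j)b\}\,\{(I-\Pi_j)G\}.$$

Then $\langle G,bv\rangle=\langle G,S_jv\rangle+\langle R_jG,v\rangle$. The adjoints are therefore $T_{j_0}^*G=bG-R_{j_0}G$ and $T_j^*=R_{j-1}-R_j$ for fine $j$.

The children of $\nu$ sum to $S_{j(\nu)}v_\nu$. Repeated use of (4) thus gives

$$\theta(\phi)=\sum_{\nu\ne\emptyset}\langle Qf/\hat f,v_\nu\rangle+\sum_{|\nu|<p}\langle R_{j(\nu)}Q,v_\nu\rangle+\sum_{|\nu|=p}\langle uQ,v_\nu\rangle, \tag{11}$$

where all sums run over $\mathcal T$.

We have $\|T_j^*G\|_\infty\lesssim\|b\|_\infty\|G\|_\infty$. Each term of the last sum is therefore $\lesssim\|u\|_\infty^p\lesssim n^{-2}$, and that sum is at most $1/n$ for large $n$.

For the middle sum, (8) gives, for $\eta\in\{\underline s,\beta\}$,

$$\|R_jG\|_{(\underline s)}+2^{j\underline s}\|R_jG\|_\infty\lesssim2^{-j(\alpha+\eta-\underline s)}\|G\|_{(\eta)},\qquad \|R_jG\|_\infty\lesssim2^{-j\alpha}\|G\|_\infty. \tag{12}$$

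In addition, $T_{j_0}^*$ is bounded in both $\|\cdot\|_{(\underline s)}$ and $\|\cdot\|_\infty$.

Write $\langle R_{j(\nu)}Q,v_\nu\rangle=\langle F,\phi\rangle$, where $F$ results from applying the adjoints along $\nu$, in reverse order, to $R_{j(\nu)}Q$. Let $(e_1,\dots,e_i)=(\nu^+,j(\nu))$. Applying (12) first with $\eta=\beta$ and then with $\eta=\underline s$ gives

$$\|F\|_{(\underline s)}\lesssim Z_\nu:=2^{-\alpha(e_1+\dots+e_{i-1})-\bar se_i}.$$

We may instead pass to the sup norm at the step with level $e_{i'}$, for any $i'\le i$, and use the second bound in (12) afterwards. This gives $\|F\|_\infty\lesssim2^{-\underline se_{i'}}Z_\nu$. If $z\ge1$, we also have

$$|\langle F,\phi\rangle|\le\|(I-\Pi_{z-1})F\|_\infty\lesssim2^{-\underline sz}Z_\nu.$$

Together these bounds give $|\langle F,\phi\rangle|\lesssim2^{-E_z(e_1,\dots,e_i)}$, which is the bias term in (6).

**Step 4: one estimated multiplication.** Fix $v$ and a function $G$ with $\|G\|_\infty\le2$. The function $\xi_{j,v}(x)$ is supported on the level-$j$ cube containing $x$. The kernel bound gives

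$$\|\xi_{j,v}(x)\|\lesssim2^{jD/2}\bar v(x),\qquad|\langle G,\xi_{j,v}(x)\rangle|\lesssim\bar v(x),\qquad\|\bar v\|\le2\|v\|.$$

Let $V=\|v\|\sqrt{n/t}$. Truncation changes the mean of $\langle G,\hat S_jv\rangle$ by at most $C\|\bar v\|^2/V\lesssim\|v\|\sqrt{t/n}$. The truncated summands are $\lesssim V$ and have variance $\lesssim\|v\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|\langle G,\hat S_jv-S_jv\rangle|\lesssim\|v\|\sqrt{t/n}. \tag{13}$$

Bernstein's inequality also shows that, with probability at least $1-e^{-t}$,

$$\mathbb P_i[\bar v^21\{\bar v\le V\}]\lesssim\|v\|^2+V^2t/n\lesssim\|v\|^2.$$

Summands $\xi^\dagger_{j,v}$ from different cubes are orthogonal. The Cauchy–Schwarz inequality within each cube and (10) then give

$$\|\hat S_jv\|^2\lesssim\|v\|^2+\frac{2^{jD}n_j}{n}\,\mathbb P_i[\bar v^21\{\bar v\le V\}]\lesssim\tau_j\|v\|^2. \tag{14}$$

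**Step 5: accumulation of errors.** For $\nu\ne\emptyset$ define, starting from the leaves,

$$G_\nu=Qf/\hat f+\sum_{j:\ \nu j\in\mathcal T}T_j^*G_{\nu j}.$$

These functions depend on the data only through part 0. The multiplier in this sum is $u$, and each word has $O(\log n)$ children. So (9) gives $\|G_\nu\|_\infty\le2$ for large $n$. Substituting the definition of $G_\nu$ and telescoping yields

$$\sum_{\nu\ne\emptyset}\langle Qf/\hat f,\hat v_\nu-v_\nu\rangle=\sum_{\nu j\in\mathcal T}\langle G_{\nu j},\hat T_j\hat v_\nu-T_j\hat v_\nu\rangle. \tag{15}$$

The function $\hat v_\nu$ is independent of the part of the sample used to form its children. We may therefore apply (13) and (14) conditionally at every word. By (14), $\|\hat v_\nu\|\lesssim\prod_{j\in\nu^+}\tau_j^{1/2}$. By (13) and $\tau_j\gtrsim1$, the right side of (15) is bounded by the first term of (6).

Finally, the truncation argument for (13) shows that summand $\nu$ of (5) is within $C\|\hat v_\nu\|\sqrt{t/n}$ of $\langle Qf/\hat f,\hat v_\nu\rangle$, with probability at least $1-2e^{-t}$.

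Each word contributes a failure probability of at most $8e^{-t}$. The constants in (10) and in Steps 4 and 5 depend only on $(d,M,s_0,s)$. Combining these bounds with (11) proves the theorem. $\square$

## Appendix B: Proofs of the oracle inequalities

### B.1 Proof of Theorem 2

Put $r=r_n(K)$, $\rho=\log_2(1/r)$, $y=\rho/\sigma$, $\Lambda=\log_2L$, and

$$\Gamma(x)=(x-\lambda)_++(\gamma x-\lambda)_+ .$$

Taking logarithms in (7) gives

$$2\rho+\min(\Lambda,\rho/\beta)\le D\lambda,\qquad2\rho+\min(\Lambda,y)+D\Gamma(y)\le D\lambda. \tag{16}$$

Hence $y\le2\lambda$ and $(1+\gamma)y\le3\lambda$. The assumption $\beta\le4\alpha$ means $\gamma\le3/4$, so

$$\gamma^2y\le\frac{3\gamma^2}{1+\gamma}\,\lambda<\lambda. \tag{17}$$

The following lemma bounds the variance of every correction whose omission would cause a bias larger than $r$.

**Lemma 2.** *Let $0\le z\le\rho/\beta$ and $\ell\ge0$. Suppose that real numbers $e_1,\dots,e_\ell>\lambda$ satisfy $E_z(e_1,\dots,e_i)\le\rho$ for all $i\le\ell$. Under the conditions of Theorem 2,*

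$$2\rho+\min(\Lambda,z)+D\sum_{i\le\ell}(e_i-\lambda)\le D\lambda .$$

*Proof.* For $\ell=0$ this follows from (16). Let $\ell\ge1$ and put

$$y_z=y-(z-y)_+\,\underline s/\bar s,\qquad\text{so that}\qquad\rho=\bar sy_z+\underline s\max(z,y).$$

The constraint for $i=1$ gives $\lambda<e_1\le y_z\le y$. Thus $\Delta=y_z-e_1$ lies in $[0,\lambda]$. Since $\max(z,y)-\max(z,e_1)\le\Delta$, the constraints imply

$$\alpha\sum_{i'<i}e_{i'}+\bar se_i\le\bar sy_z+\underline s\Delta\qquad(i\le\ell). \tag{18}$$

We first show that

$$\sum_{i\le\ell}(e_i-\lambda)\le\Gamma(y_z). \tag{19}$$

This is immediate for $\ell=1$. If $\ell\ge2$ and $\alpha\ge\beta$, then (18) gives $\sum_ie_i\le y_z+\lambda$, which suffices.

If $\alpha<\beta$, the partial sums $Z_i=e_1+\dots+e_i$ satisfy $Z_1=y_z-\Delta$ and $Z_i\le\gamma Z_{i-1}+y_z+(1-\gamma)\Delta$. By induction,

$$Z_\ell-\ell\lambda\le\sum_{i=0}^{\ell-1}(\gamma^iy_z-\lambda)+\Delta(1-2\gamma^{\ell-1}).$$

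If the last term is positive, it is at most $\lambda(1-2\gamma^{\ell-1})\le\lambda-\gamma^{\ell-1}y_z$. The summand with $i=\ell-1$ then absorbs it. In either case the right side is at most $\sum_{i\ge0}(\gamma^iy_z-\lambda)_+$, which equals $\Gamma(y_z)$ by (17). This proves (19).

If $\min(\Lambda,z)\le y$, the lemma follows from (16) and (19). This covers condition 3, which says $\Lambda\le y$.

Suppose instead that $\min(\Lambda,z)>y$. Then (16) and $y>\lambda$ give $2\sigma+1<D$, so condition 2 fails as well. Condition 1 must therefore hold. The function $\Gamma$ has slope at least one on $[y_z,y]$, so

$$D\Gamma(y_z)\le D\Gamma(y)-D(z-y)\underline s/\bar s\le D\Gamma(y)-(z-y).$$

The lemma again follows from (16) and (19). $\square$

**Estimating one functional.** Let $\phi$ have level $z\le z_1:=\lfloor\rho/\beta\rfloor$ and $\|\phi\|\le1$. Use the cut rule

$$j(\nu)=\min\{j\ge j_0:\ E_z(\nu^+,j)\ge\rho\}.$$

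It is admissible because $j(\nu)\le\max(j_0,\lceil y\rceil)\le3\lambda$. The bias term in (6) is at most $C\bar Tr$.

Consider a word in the tree with fine letters $j_1,j_2,\dots$. Minimality of the cut gives $E_z(j_1,\dots,j_{i-1},j_i-1)<\rho$ for each $i$. The function $E_z$ does not increase when arguments are decreased or when an argument other than the last is deleted. Hence those numbers $j_i-1$ that exceed $\lambda$ satisfy the hypothesis of Lemma 2.

Since $\tau_j\lesssim2^{D(j-\lambda)}\log n$, the lemma gives

$$\min(L,2^z)\prod_{j\in\nu^+}\tau_j\lesssim nr^2(\log n)^p .$$

So if $t\lesssim\min(L,2^z)+\log n$, the right side of (6) is at most $\varepsilon_1:=r(\log n)^C$.

**Choosing the functionals.** Let $\mathcal V_z\subset L_2[0,1]$ be the space of piecewise polynomials of degree less than $s$ on dyadic intervals of length $2^{-z}$. Put $\mathcal W_0=\mathcal V_0$ and $\mathcal W_z=\mathcal V_z\ominus\mathcal V_{z-1}$. Elements of $\mathcal W_z$ have level $z$, and $\dim\mathcal W_z\le s2^z$.

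For each $z\le z_1$ choose a set $\Phi_z$ of unit vectors in $\mathcal W_z$:

- If $2^z\le L$, take a $1/2$-net of the unit sphere with at most $5^{s2^z}$ points.
- Otherwise, take the normalized nonzero projections of the differences $\psi_k-\psi_{k'}$ on $\mathcal W_z$.

Estimate $\theta(\phi)$ for each $\phi\in\Phi_z$ with $t=\log\{8\bar Tn(z_1+1)|\Phi_z|\}$. Since $z_1\lesssim\log n$, we have $t\lesssim\min(L,2^z)+\log n$. By Theorem 1, all errors are at most $\varepsilon_1$ with probability at least $1-3/n$.

Let $\tilde\psi\in\mathcal V_{z_1}$ minimize $\max_\phi|\langle\phi,\tilde\psi\rangle-\hat\theta(\phi)|$, where the maximum is over $\bigcup_z\Phi_z$. Comparison with the projection of $\psi_0$ on $\mathcal V_{z_1}$ gives $|\langle\phi,\tilde\psi-\psi_0\rangle|\le2\varepsilon_1$ for all these $\phi$.

At a level where a net was used, the projection of $\tilde\psi-\psi_0$ on $\mathcal W_z$ therefore has norm at most $4\varepsilon_1$. Since $\psi_0$ is $\beta$-Hölder, its distance from $\mathcal V_{z_1}$ is $\lesssim r$. Decomposing $\psi_k-\psi_{k'}$ by levels gives

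$$|\langle\psi_k-\psi_{k'},\tilde\psi-\psi_0\rangle|\le\{4(z_1+1)\varepsilon_1+Cr\}\,\|\psi_k-\psi_{k'}\| .$$

Lemma 1 completes the proof. $\square$

### B.2 Proof of Theorem 3

Let $\Phi$ consist of the normalized nonzero differences $\psi_k-\psi_{k'}$. Take $z=0$ and

$$t=\log\{8\bar T(j_0+1)K^2/\delta\}\asymp L_\delta .$$

Let $B_0=\lceil(p+1)\log_2\log n\rceil$. For each budget $B\in\{0,\dots,j_0\}$, let $\hat\theta_B$ use the cut rule

$$j(\nu)=\begin{cases}j_0+B,&\nu^+\text{ empty},\\[2pt] j_0+\big(B-B_0-\sum_{j\in\nu^+}(j-j_0)\big)_+,&\text{otherwise}.\end{cases}$$

These rules do not involve $\alpha$ or $\beta$. With probability at least $1-\delta-2/n$, (6) holds for all $B$ and all $\phi\in\Phi$.

**Stochastic error.** There are at most $p+1$ words without a fine letter. For each $j\le j_0+B$, there are at most $p^2$ words whose only fine letter is $j$. Since $\tau_j$ grows geometrically, these words contribute $\lesssim\tau_{j_0+B}^{1/2}$ to the first sum in (6).

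A word with two or more fine letters has $\sum_{j\in\nu^+}(j-j_0)\le B-B_0$. Together such words contribute

$$\lesssim(\log n)^p2^{D(B-B_0)/2}\lesssim\tau_{j_0+B}^{1/2}.$$

The stochastic term is thus at most

$$w_B=C_2(t\,\tau_{j_0+B}/n)^{1/2},$$

where $C_2$ depends only on $(d,M,s_0,s)$. The widths $w_B$ are known and increase with $B$.

**Choice of budget.** For each $\phi$, form the intervals $[\hat\theta_B-2w_B,\hat\theta_B+2w_B]$. Find the smallest $\hat B$ for which the intervals with $B\ge\hat B$ have a common point, and use such a point as the estimate.

Suppose that for some $B^*$ the last two terms of (6) sum to at most $w_B$ for all $B\ge B^*$. Then $\theta(\phi)$ lies in all intervals with $B\ge B^*$. Hence $\hat B\le B^*$, and the error is at most $4w_{B^*}$.

As before, fit $\tilde\psi$ in the span of $\Phi$ by minimizing the largest discrepancy from the estimates. Lemma 1 gives (1) with $\varepsilon=16w_{B^*}$. It remains to find $B^*$.

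**Case (a).** Every exponent in (6) is at least $\sigma j_0$. The bias is therefore at most $(\log n)^Cn^{-\sigma/D}=o(n^{-1/2})$ for all $B$. Take $B^*=0$.

**Case (b).** Words without a fine letter contribute $\lesssim2^{-\sigma(j_0+B)}$ to the bias.

For a word with $\ell\ge1$ fine letters, write $(\nu^+,j(\nu))=(j_0+y_1,\dots,j_0+y_{\ell+1})$. Then $y_i\ge0$, $\sum_iy_i\ge B-B_0$, and

$$E_0(\nu^+,j(\nu))=\sigma j_0+\alpha\sum_iy_i+\Big\{\ell\alpha j_0+\underline s\max_iy_i+(\bar s-\alpha)y_{\ell+1}\Big\}.$$

The expression in braces is at least $\alpha j_0+(\beta-\alpha)B-CB_0$, for the following reasons.

- If $\alpha\ge\beta$, this is immediate.
- If $\alpha<\beta\le2\alpha$ and $\ell\ge2$, use $\alpha j_0\ge(\beta-\alpha)B$.
- If $\alpha<\beta\le2\alpha$ and $\ell=1$, use $\alpha y_1+(\beta-\alpha)y_2\ge(\beta-\alpha)(B-B_0)$.

The last two terms of (6) are therefore at most

$$C2^{-\sigma(j_0+B)}\big\{1+(\log n)^C2^{-\alpha(j_0-B)}\big\}+1/n, \tag{20}$$

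which decreases in $B$.

Put $N=(n^2/t)^{1/(2\sigma+D)}$. The assumption on $L_\delta$ gives $n^{1+c}\le N^D\le n^{2-c}$. Choose $B^*$ with $C_3N\le2^{j_0+B^*}<2C_3N$, where $C_3$ is a constant. For large $n$, this budget is in range and the braces in (20) are at most 2. Moreover,

$$w_{B^*}\asymp\{t(C_3N)^D\}^{1/2}/n=C_3^{D/2}N^{-\sigma}.$$

For large $C_3$, (20) is thus at most $w_B$ for all $B\ge B^*$. Since $N^{-\sigma}\asymp(L_\delta/n^2)^{\sigma/(2\sigma+D)}$, the theorem follows. $\square$

## Appendix C: Proof of Theorem 4

**Reduction to testing.** We work with a Poisson sample of mean size $2n$. It contains at least $n$ observations with probability at least $1-2/n$.

For an integer $1\le l\le L$ and each $\omega\in\{-1,1\}^l$, we construct a prior on $\mathcal M$. Under every distribution in its support, $W$ is uniform and the curve is exactly

$$\psi_\omega=\tfrac12+\sum_{i\le l}\omega_i\chi_i .$$

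The $\chi_i$ are fixed functions with disjoint supports and a common norm of order $r/\sqrt l$. The library consists of the $2^l\le K$ curves $\psi_\omega$, with repetitions if needed.

Let $P_\omega$ be the mixture law of the sample. It suffices to make the Hellinger distance between $P_\omega$ and $P_{\omega'}$ at most $1/10$ whenever $\omega$ and $\omega'$ differ in one coordinate.

To see this, let $\psi_{\hat\omega}$ be the member of the library nearest to $\hat\psi$, and draw $\omega$ uniformly. By Assouad's argument [17], $\hat\omega$ has at least $0.45\,l$ wrong coordinates on average. It therefore has at least $l/10$ wrong coordinates with probability at least $7/18$. On that event,

$$\|\hat\psi-\psi_\omega\|\ge\tfrac12\|\psi_{\hat\omega}-\psi_\omega\|\ge cr.$$

Finally, $7/18-2/n\ge1/3$ for large $n$.

**A Hellinger bound.** We take $Y$ binary and set

$$f=1+u,\qquad Q=\tfrac12+\frac{m}{1+u},\qquad|u|+2|m|\le\tfrac12,$$

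where $u$ and $m$ now denote perturbations. Relative to uniform $X$ and an independent fair coin $Y$, an observation has density $1+u(X)+2(2Y-1)m(X)$.

Let $\mathcal C$ be a cube with $\int_{\mathcal C}u=0$ and $n|\mathcal C|\lesssim1$. Let $\pi,\pi'$ be two priors for $(u,m)$ on $\mathcal C$, and let $\mathcal L,\mathcal L'$ be the mixture likelihood ratios of the observations in $\mathcal C$. If there are $k$ such observations, then $\mathcal L\ge2^{-k}$. The squared Hellinger distance is thus at most the expectation of $2^k(\mathcal L-\mathcal L')^2$ under the reference law. By the exponential formula for Poisson processes, this expectation equals

$$e^{2n|\mathcal C|}\iint\exp\Big\{4n\int_{\mathcal C}(uu'+4mm')\Big\}\,d(\pi-\pi')(u,m)\,d(\pi-\pi')(u',m'). \tag{21}$$

Our priors are independent across cubes, so these bounds add.

Below, $\epsilon_0$ is a small constant. The function $\varphi$ is smooth, nonzero and compactly supported in $(0,1)^D$, with $|\varphi|\le1$. It is odd under each of the reflections $a\mapsto1-a$ and $w_1\mapsto1-w_1$. A subscript $\mathcal C$ denotes rescaling of the argument to the cube $\mathcal C$.

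**The term $r_0$.** Take $l=\lfloor L\wedge n^{1/(2\beta+1)}\rfloor$ and $u=0$. Let $m=\sum_i\omega_i\chi_i(a)$, where the $\chi_i$ are translates of a smooth bump of width $1/l$ and height $\epsilon_0\sqrt{l/n}$. The height is at most $\epsilon_0l^{-\beta}$, so these distributions lie in $\mathcal M$. Neighboring laws have squared Hellinger distance $\lesssim n\|\chi_i\|^2\lesssim\epsilon_0^2$.

**The term $r_1$.** We may assume $r=r_1\ge r_0$. Choose powers of two $N\asymp r^{-1/\sigma}$ and $l\asymp L\wedge N$, with $l\le L\wedge N$. By (7),

$$N^D\gtrsim n,\qquad n^2r^2\asymp lN^D .$$

Divide the $N$ dose intervals of length $1/N$ into $l$ equal blocks. On each cube $\mathcal C$ of side $1/N$ in block $i$, draw an independent fair sign $\zeta_{\mathcal C}$ and put

$$u=\epsilon\zeta_{\mathcal C}\varphi_{\mathcal C},\qquad m=-h\omega_i\zeta_{\mathcal C}\varphi_{\mathcal C},\qquad\epsilon=\epsilon_0N^{-\alpha},\qquad h=\epsilon_0N^{-\beta}.$$

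The Hölder conditions hold for small $\epsilon_0$. Oddness in $a$ makes $W$ uniform. By oddness in $w_1$, the cube contributes

$$\omega_ih\epsilon\int\frac{\varphi_{\mathcal C}^2}{1-\epsilon^2\varphi_{\mathcal C}^2}\,dw$$

to the curve, whatever its sign. The curve therefore has the required form.

Put $\eta=4n\epsilon^2\|\varphi\|^2N^{-D}$ and $\mu=16nh^2\|\varphi\|^2N^{-D}$. Both are bounded. In a cube of the flipped block, the double integral in (21) equals

$$2\{\cosh(\eta+\mu)-\cosh(\eta-\mu)\}=4\sinh\eta\,\sinh\mu\lesssim\eta\mu .$$

There are $N^D/l$ such cubes. The total is $\lesssim\epsilon_0^4n^2r^2/(lN^D)\lesssim\epsilon_0^4$.

**The term $r_2$.** We may assume $\beta\le4\alpha$ and $r=r_2\ge\max(r_0,r_1)$. By (7), $r^{-2}\le n\le r^{-\gamma D/\sigma}$. Hence $2\sigma\le\gamma D$. In particular $\alpha<\beta$ and $2\beta\le D$.

Choose powers of two $N\asymp r^{-1/\sigma}$, $N'\asymp N^\gamma$ and $l\asymp L\wedge N$, with $l\le L\wedge(N/2)$. For large $n$ we have $N\ge8N'$, and

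$$N'^D\gtrsim n,\qquad n^3r^2\asymp l\,(NN')^D. \tag{22}$$

Call cubes of side $1/N'$ large and cubes of side $1/N$ small. Let

$$U_+=[\tfrac14,\tfrac34]\times[\tfrac18,\tfrac38]\times[\tfrac14,\tfrac34]^{d-1},$$

and let $U_-$ be its reflection in $w_1$. Let $H$ be smooth, compactly supported in $(0,1)^D$ and odd in $w_1$, with $|H|\le1$ and $H=\pm1$ on $U_\pm$. There are $N/2$ small dose intervals lying in the middle halves of the large ones. Divide them into $l$ equal blocks.

Put $\epsilon=\epsilon_0N^{-\alpha}$ and $h=\epsilon_0N^{\alpha-\beta}\asymp\epsilon_0N'^{-\beta}$. Give every large cube and every small cube an independent fair sign $\zeta$, and define the perturbations as follows.

- On a large cube $\mathcal C$, set $m=h\zeta_{\mathcal C}H_{\mathcal C}$.
- A small cube $\mathcal C'\subset\mathcal C$ in block $i$ is *active* if it lies in the copy of $U_{\omega_i\zeta_{\mathcal C}}$ inside $\mathcal C$. On such a cube, $m=h\omega_i$.
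- Set $u=\epsilon\zeta_{\mathcal C'}\varphi_{\mathcal C'}$ on active cubes and $u=0$ elsewhere.

Then $f$ is $\alpha$-Hölder and $W$ is uniform. Moreover,

$$Q=\tfrac12+m-\frac{mu}{1+u}.$$

The function $m$ consists of bumps of width $1/N'$ and height of order $\epsilon_0N'^{-\beta}$. The last term consists of bumps of width $1/N$ and height of order $h\epsilon=\epsilon_0^2N^{-\beta}$. So the distribution lies in $\mathcal M$ for small $\epsilon_0$.

We have $\int m\,dw=0$. By oddness in $w_1$, an active cube in block $i$ contributes

$$\omega_ih\epsilon^2\int\frac{\varphi_{\mathcal C'}^2}{1-\epsilon^2\varphi_{\mathcal C'}^2}\,dw$$

to the curve. Above each dose interval in a block, a fixed fraction of the small cubes is active, whatever the signs. Since $h\epsilon^2\asymp\epsilon_0^3r$, the curve has the required form.

Now flip $\omega_i$ and evaluate (21) on a large cube $\mathcal C$. Put

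$$\eta=4n\epsilon^2\|\varphi\|^2N^{-D},\qquad\mu=16nh^2\|H\|^2N'^{-D}.$$

Let $x_{\mathcal C}$ be $\log\cosh\eta$ times the number of active cubes of $\mathcal C$ in block $i$. Let $y_{\mathcal C}$ be the same quantity for the other blocks.

For two independent draws, the outcome perturbations contribute the factor $\exp(\mu\zeta_{\mathcal C}\zeta'_{\mathcal C})$. Averaging over the signs of the small cubes contributes a factor $\cosh\eta$ for every small cube that is active in both draws. The expected exponential in (21) is therefore

$$\tfrac12\big(e^{\mu+x_{\mathcal C}+y_{\mathcal C}}+e^{-\mu}\big)\quad\text{for draws from the same prior,}$$

$$\tfrac12\big(e^{\mu+y_{\mathcal C}}+e^{-\mu+x_{\mathcal C}}\big)\quad\text{for draws from different priors.}$$

The double integral thus equals

$$(e^{x_{\mathcal C}}-1)(e^{\mu+y_{\mathcal C}}-e^{-\mu}). \tag{23}$$

Because $\beta\le4\alpha$ and $2\beta\le D$, we have $D+6\alpha-2\beta\ge D-2\alpha\ge\gamma D$. By (22), this gives $n\lesssim N^{D+6\alpha-2\beta}$, and so

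$$x_{\mathcal C}+y_{\mathcal C}\lesssim n^2\epsilon^4(NN')^{-D}\lesssim\mu\lesssim1 .$$

Hence (23) is $\lesssim\mu x_{\mathcal C}$. Summing over the large cubes and using (22), the squared Hellinger distance is at most a constant times

$$\mu\sum_{\mathcal C}x_{\mathcal C}\lesssim\mu\,\frac{N^D}{l}\,\eta^2\asymp\frac{\epsilon_0^6\,n^3r^2}{l\,(NN')^D}\asymp\epsilon_0^6 .$$

In all three constructions, a small enough $\epsilon_0$ makes the Hellinger distance at most $1/10$. $\square$
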